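# One-pass splitting of a matrix into well-conditioned row blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split the rows of a matrix into few well-conditioned blocks when each row must be assigned before the next one is seen. The rows are unit vectors in $\Re^n$, and a bound $B$ on the squared spectral norm is given. For $\kappa>1$ and $\epsilon>0$ we give a deterministic one-pass algorithm, of polynomial cost in exact real arithmetic, that uses at most
$$(1+\epsilon)\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2B+O_{\kappa,\epsilon}(\log^2 n)$$
blocks. The Gram matrix of each block has condition number at most $\kappa$ after its rows are rescaled, and at most $\kappa^2$ without rescaling. When $\log^2n\ll B\le e^{o(n)}$, the leading term is optimal in the worst case for the rescaled condition number, even if the whole matrix is known in advance. For fixed $B\ge2$ and $\kappa>1$, the best deterministic one-pass rule needs $\Theta(\log n/\log\log n)$ blocks in the worst case. Thus the Kadison-Singer paving theorem has no dimension-free one-pass version.

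**Keywords:** Row projection methods, row partition strategies, online algorithms, paving.

**AMS(MOS) subject classification.** 65F10, 65F35, 68W27, 46L05.

## 1 Introduction.

This paper deals with the step that precedes a block row projection method for a linear system $A^tx=b$, $A\in\Re^{n\times m}$: the choice of a partition $A=[A_1,\ldots,A_q]$ with few blocks and well-conditioned Gram matrices $A_i^tA_i$.

Scolnik, Echebest, Guardarucci and Vacchino [18] proposed to make this choice sequentially. A row enters the first block whose estimated condition number, read from the Cholesky pivots, stays below a tolerance $\kappa$, and it is never moved again. They give no bound on the number of blocks, and their estimate bounds the condition number only from below. Their strategy raises the question of what can be guaranteed by *any* rule that decides on each row before seeing the following ones.

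Much is known when the whole matrix is available; see [17] for the use of these results in row projection methods. Let the rows have unit length, let $\|A\|^2\le B$, and put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$Restricted invertibility [6] leads to $O(B\log m)$ blocks. In Youssef's algorithmic version [21] there are at most $\rho^{-2}B\log m$ blocks, with spectra in $[1/\kappa,\kappa]$. The solution of the Kadison-Singer problem [16] gives $O(B)$ blocks for fixed $\kappa$ [7]. The estimate of Leake and Ravichandran [14] keeps the smallest eigenvalues away from zero with about $2B$ blocks. Polynomial algorithms for Kadison-Singer partitions have appeared recently ([10], [12], [13]). All these constructions use every row before fixing a block. We know of no published guarantee for a single pass.

Our first result is a deterministic one-pass algorithm which, given $B$, uses $(1+\epsilon)\rho^{-2}B+O_{\kappa,\epsilon}(\log^2n)$ blocks (Theorem 2.1). Each block has spectrum in $[1/\kappa,\kappa]$, and has condition number at most $\kappa$ after a rescaling of its rows. Such a rescaling does not alter the projections. The factor $\log m$ of [21] is thus replaced by an additive term, and for large $\kappa$ the coefficient of $B$ is close to $1$. If $\log^2n\ll B\le e^{o(n)}$, no method can improve this coefficient for the rescaled condition number in the worst case (Theorem 3.2).

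Our second result is the exact order of the loss caused by a single pass when $B\ge2$ and $\kappa>1$ are fixed. A deterministic rule then needs $\Theta(\log n/\log\log n)$ blocks (Theorems 2.1 and 3.1). The lower bound holds for matrices whose rows form two orthonormal systems.

The algorithm builds on several known ideas. The barriers come from [3] and [19], and their combination through one weight per row from [21]. Barriers that move along the incoming row were used for randomized online sparsification in [8]. The exponential potential is that of [20]. The new ingredients are a matrix inequality for the sum of the resolvents of all blocks, and a correction of the barriers that keeps each resolvent bounded and is charged to the same inequality. The two results have analogues in online edge coloring ([5], [2]).

Section 2 describes and analyzes the algorithm. Section 3 contains the lower bounds. Section 4 gives some consequences and a comparison with first-fit rules.

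## 2 The Algorithm: Basic Properties and Number of Blocks.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $M\preceq N$ when $N-M$ is positive semidefinite. Logarithms are natural and $n\ge3$. The rows $a_1^t,\ldots,a_m^t$ of $A^t$ satisfy
$$\|a_l\|=1,\qquad \sum_{l=1}^m a_la_l^t\preceq BI, \tag{2.1}$$
where $B\ge1$. No relation between $m$ and $n$ is assumed.

**Definition.** A *one-pass rule* is given $n$, $B$ and $\kappa$. It assigns $a_l$ to a block, irrevocably, knowing only $a_1,\ldots,a_l$. The *scaled condition number* $\mathrm{scond}(A_i)$ is the least $\kappa$ such that
$$Y\preceq A_i^tA_i\preceq\kappa Y$$
for some positive diagonal matrix $Y$. It is infinite if $A_i^tA_i$ is singular.

Clearly $\mathrm{scond}(A_i)\le\mathrm{cond}(A_i^tA_i)$. The scaled condition number is unchanged by rescaling rows, and it does not increase when rows are deleted.

**Lemma 2.1** *If a block of unit rows has $\mathrm{scond}(A_i)\le\kappa$, then the spectrum of $A_i^tA_i$ lies in $[1/\kappa,\kappa]$.*

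**Proof.** The diagonal entries in the definition give $I/\kappa\preceq Y\preceq I$. □

Each accepted row $a_l$ will receive a weight $y_l>0$. Let $Y_i$ be the diagonal matrix of the weights in block $i$, and let $F_i=A_iY_i^{-1}A_i^t$. The upper and lower ends of the spectrum are treated together by means of a sign $\sigma=\pm1$.

Given $U\succ0$, called a *barrier*, we say that block $i$ is *$\sigma$-admissible* for $U$ if it is empty or if
$$P=\sigma(Y_i-A_i^tU^{-1}A_i)\succ0 .$$

**Lemma 2.2** *Let block $i$ be $\sigma$-admissible for $U$. Then*

*(i) $X=\sigma(U-F_i)^{-1}$ exists and $X\succeq\sigma U^{-1}$.*

*(ii) If $\Delta\succeq0$ and $U'=U+\sigma\Delta\succ0$, the block is $\sigma$-admissible for $U'$, and the corresponding matrix satisfies $X'\preceq X$. If $\Delta=saa^t$ and $v=X'a$, then $1-sa^tv>0$ and*
$$X-X'=\frac{s\,vv^t}{1-sa^tv}.$$

*(iii) If $y>0$ and $p=\sigma y-a^tXa>0$, the block remains $\sigma$-admissible when $a$ is appended with weight $y$, and $X$ becomes $X+Xaa^tX/p$.*

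*(iv) If $X\preceq KI$ with $K>0$, then $X\preceq\sigma U^{-1}+K\|U\|\,U^{-1}F_iU^{-1}$.*

**Proof.** (i) follows from Woodbury's formula
$$X=\sigma U^{-1}+U^{-1}A_iP^{-1}A_i^tU^{-1}. \tag{2.2}$$

To see (ii), observe that $P$ increases along $U+\xi\sigma\Delta$, $0\le\xi\le1$. Hence $X(\xi)=(X^{-1}+\xi\Delta)^{-1}$ exists on the whole segment, and its derivative is $-X(\xi)\Delta X(\xi)\preceq0$. If $\Delta=saa^t$, invertibility on the segment means that $1-\xi sa^tv\ne0$ for $0\le\xi\le1$. Thus $1-sa^tv>0$, and the identity is the Sherman-Morrison formula.

In (iii), (2.2) shows that $p$ is the Schur complement of $P$ in the enlarged matrix. The update is again the Sherman-Morrison formula.

To see (iv), put $\tilde F=U^{-1/2}F_iU^{-1/2}$ and $\tilde X=U^{1/2}XU^{1/2}=\sigma(I-\tilde F)^{-1}$. These matrices commute, $\tilde F\succeq0$, and $\tilde X\preceq K\|U\|I$. Therefore $\tilde X-\sigma I=\tilde F\tilde X\preceq K\|U\|\tilde F$. □

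### 2.1 The splitting algorithm.

Fix $0<r<1$, $0<d<(1-r)^2$ and $0<\tau<1/4$, and define
$$c_\sigma=1+\sigma r,\qquad \alpha=(1-r)^2-d,\qquad \beta=(1+r)^2+d,\qquad g=\frac1{c_-}-\frac1{c_+}=\frac{2r}{c_+c_-}.$$
The remaining parameters are the number of blocks $q$ and two positive numbers $K$ and $h$. They determine
$$J=\frac{4K}{\alpha\tau r},\qquad \theta=\frac hJ,\qquad T=\frac{\log(2n)}{\theta},\qquad \varphi=\frac{e^h-1}{h}.$$
We require the following conditions, which will be met in Section 2.2.

(C1) $K\ge1/\alpha$ and $T+q/\alpha\le dK^2$.

(C2) $2\min\{T,\ KB\beta^2/\alpha^2\}\le\tau qg$.

(C3) $\varphi\,(B+2/\alpha)\le(1-2\tau)r^2q$.

The algorithm keeps two barriers $U_+$ and $U_-$, common to all blocks. Two matrices $D_+$ and $D_-$ record the corrections made to them. At every moment we write
$$X_{i\sigma}=\sigma(U_\sigma-F_i)^{-1},\qquad Z_\sigma=\sum_{i=1}^qX_{i\sigma}-\frac{\sigma q}{c_\sigma}I+K^2D_\sigma,\qquad \Phi=\sum_{\sigma}\mathrm{tr}\,e^{\theta Z_\sigma}.$$

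**Algorithm 1.**

**Step 0.** Start with $q$ empty blocks. Set $U_\sigma=c_\sigma I$, $D_\sigma=0$ and $s_\sigma=rc_\sigma/B$, for $\sigma=\pm1$.

**Main step. For** each incoming row $a^t$ **do**

1. Set $U_\sigma=U_\sigma+\sigma s_\sigma aa^t$, for $\sigma=\pm1$.

2. For all $i$ and $\sigma$ compute
$$v_{i\sigma}=X_{i\sigma}a,\qquad g_i=-a^tv_{i+}-a^tv_{i-},\qquad p_{i\sigma}=c_{-\sigma}\,g_i/2 .$$
Among the *candidates*, which are the blocks with $g_i\ge\tau g$, choose one that minimizes
$$\pi_i=\sum_\sigma v_{i\sigma}^t\,e^{\theta Z_\sigma}v_{i\sigma}/p_{i\sigma}.$$

3. Append $a$ to the chosen block $i$, with weight $y=a^tv_{i+}+p_{i+}$.

4. For each $\sigma$, if the new $X_{i\sigma}$ has an eigenvalue $\lambda>K$ with unit eigenvector $z$, put $\delta=1/K-1/\lambda$ and set
$$U_\sigma=U_\sigma+\sigma\delta zz^t,\qquad D_\sigma=D_\sigma+\delta zz^t.$$

**End for;**

**End procedure.**

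We will show that the following properties hold whenever a row has been completely processed.

(a) $0\preceq D_\sigma\preceq dI$.

(b) Every block is $\sigma$-admissible for $U_\sigma$, and every weight is at least $1/\beta$.

(c) $X_{i\sigma}\preceq KI$ for all $i$ and $\sigma$.

(d) $\Phi\le2n$.

They hold after Step 0, where $Z_\sigma=0$. At all times
$$U_\sigma=c_\sigma I+\sigma\Big(s_\sigma\sum a_la_l^t+D_\sigma\Big),$$
where the sum runs over the rows that have passed step 1. Hence (a) and (2.1) imply
$$\alpha I\preceq U_\sigma\preceq\beta I,\qquad \sigma U_\sigma^{-1}\preceq(\sigma/c_\sigma)I. \tag{2.3}$$
If (b) also holds, Lemma 2.2 (i) gives
$$X_{i+}\succeq I/\beta,\qquad X_{i-}\succeq-I/\alpha. \tag{2.4}$$
Finally, (d) implies $Z_\sigma\preceq TI$.

We use two standard facts about symmetric matrices [4]. The function $M\mapsto\mathrm{tr}\,e^M$ is increasing and convex, so that $\mathrm{tr}\,e^{M+N}\ge\mathrm{tr}\,e^M+\mathrm{tr}(e^MN)$. The Golden-Thompson inequality states that $\mathrm{tr}\,e^{M+N}\le\mathrm{tr}(e^Me^N)$.

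**Lemma 2.3** *Assume (C1)-(C3), and let (a)-(d) hold when a row arrives. Then there is a candidate in step 2, and (a), (b) and (d) hold after step 3. Property (c) also holds then, except possibly for one eigenvalue of each of the two matrices $X_{i\sigma}$ of the chosen block.*

**Proof.** Let $Z_\sigma^0$ and $\Phi^0$ be the values before step 1. Symbols without a superscript will denote the values after step 1.

By (2.3) the barriers stay positive definite. Lemma 2.2 (ii) shows that (a)-(d) still hold. By (2.4) we have $1-s_\sigma a^tv_{i\sigma}\le1+s_\sigma/\alpha$. Since $rc_\sigma\le2$, the same lemma gives
$$Z_\sigma^0-Z_\sigma\succeq\frac{rc_\sigma}{B+2/\alpha}\sum_{i=1}^qv_{i\sigma}v_{i\sigma}^t .$$
Put $R_\sigma=\sum_{i=1}^q v_{i\sigma}^te^{\theta Z_\sigma}v_{i\sigma}$. By convexity,
$$\Phi^0\ge\Phi+\theta\sum_\sigma\frac{rc_\sigma}{B+2/\alpha}\,R_\sigma. \tag{2.5}$$

Next we show that there are candidates. We claim that
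$$\sum_{i=1}^qX_{i\sigma}\preceq\Big(\frac{\sigma q}{c_\sigma}+\min\{T,\ KB\beta^2/\alpha^2\}\Big)I .$$
The bound with $T$ follows from $Z_\sigma\preceq TI$ and $D_\sigma\succeq0$. The other follows from Lemma 2.2 (iv) and (2.3), because $\sum_iF_i\preceq\beta BI$ by (b). Adding the two signs and using (C2), we get $\sum_ig_i\ge(1-\tau)qg$. The blocks that are not candidates contribute at most $\tau qg$. Therefore
$$\Gamma:=\sum_{i\text{ candidate}}g_i\ \ge\ (1-2\tau)qg>0. \tag{2.6}$$

Let $i$ be a candidate and $y=a^tv_{i+}+p_{i+}$. By (2.4), $y\ge1/\beta$. Since $p_{i+}+p_{i-}=g_i$, we have
$$\sigma y-a^tv_{i\sigma}=p_{i\sigma}\ge c_-\tau g/2\ge\tau r/2$$
for both signs. By Lemma 2.2 (iii), appending $a$ to this block preserves (b) and adds $v_{i\sigma}v_{i\sigma}^t/p_{i\sigma}$ to $X_{i\sigma}$ and to $Z_\sigma$. This change has rank one, which proves the statement about (c).

We now bound the size of the change. From $g_i>0$ and (2.4) it follows that $a^tv_{i\sigma}\le1/\alpha$ for both signs. The spectrum of $X_{i\sigma}$ lies in $[-1/\alpha,K]$, so
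$$X_{i\sigma}^2\preceq(K-1/\alpha)X_{i\sigma}+(K/\alpha)I .$$
Hence $\|v_{i\sigma}\|^2\le2K/\alpha$ and $\|v_{i\sigma}\|^2/p_{i\sigma}\le J$. Since $\theta J=h$, this gives
$$\exp(\theta v_{i\sigma}v_{i\sigma}^t/p_{i\sigma})\preceq I+\varphi\theta\, v_{i\sigma}v_{i\sigma}^t/p_{i\sigma}.$$
By the Golden-Thompson inequality, the potential after step 3 is at most $\Phi+\varphi\theta\pi_i$.

The smallest $\pi_i$ does not exceed the average over the candidates with weights $g_i/\Gamma$. Using $g_i/p_{i\sigma}=2/c_{-\sigma}$, then (2.6), and then (C3), we obtain
$$\varphi\min\pi_i\le\sum_\sigma\frac{2\varphi}{c_{-\sigma}\Gamma}R_\sigma\le\sum_\sigma\frac{\varphi\, c_\sigma}{(1-2\tau)qr}R_\sigma\le\sum_\sigma\frac{rc_\sigma}{B+2/\alpha}R_\sigma .$$
By (2.5), the potential after step 3 is at most $\Phi^0$. □

**Lemma 2.4** *Under the hypotheses of Lemma 2.3, properties (a)-(d) hold after step 4.*

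**Proof.** Consider the values after step 3. Fix a sign $\sigma$ for which $X_{i\sigma}$ has an eigenvalue $\lambda>K$, and put
$$\hat X_i=X_{i\sigma}-(\lambda-K)zz^t,\qquad \hat X_j=X_{j\sigma}\quad(j\ne i).$$
The matrix $\hat X_i$ is obtained by replacing the eigenvalue $\lambda$ by $K$. Thus all the $\hat X_j$ satisfy (c) and (2.4). In particular, $(\sigma/c_\sigma)I-\hat X_j\preceq I/\alpha$.

Let $D'=D_\sigma+\delta zz^t$. Since $K^2\delta\le\lambda K\delta=\lambda-K$, we have
$$\sum_{j=1}^q\hat X_j-\frac{\sigma q}{c_\sigma}I+K^2D'\preceq Z_\sigma\preceq TI. \tag{2.7}$$
Hence $K^2D'\preceq(T+q/\alpha)I$, and (C1) gives (a).

By (2.3) the corrected barrier is positive definite, so Lemma 2.2 (ii) applies and (b) is preserved. The correction adds $\delta zz^t$ to $X_{i\sigma}^{-1}$, which changes its eigenvalue $1/\lambda$ into $1/K$. The new $X_{i\sigma}$ is therefore $\hat X_i$. For $j\ne i$ the new $X_{j\sigma}$ is at most $\hat X_j$. This proves (c). By (2.7), $Z_\sigma$ does not increase, which proves (d). □

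### 2.2 Number of blocks.

**Theorem 2.1** *Let $\kappa>1$ and $\epsilon>0$. There are constants $C=C(\kappa,\epsilon)$ and $C'=C'(\kappa)$ with the following property. For either of the bounds*

*(i) $q\le(1+\epsilon)\rho^{-2}B+C\log^2n$,*

*(ii) $q\le C'B\,(B+\log n/\log\log n)$,*

*the parameters of Algorithm 1 can be chosen so that it splits every sequence of rows satisfying (2.1) into at most $q$ blocks with $\mathrm{scond}(A_i)\le\kappa$.*

**Proof.** Choose $r<\rho$ and $\tau$ such that
$$\frac{e^\tau}{(1-2\tau)r^2}\le\frac{1+\epsilon}{\rho^2}.$$
Since $(1+r)^2/(1-r)^2<\kappa$, we can choose $d$ with $\beta/\alpha\le\kappa$.

Suppose that (C1)-(C3) hold. By Lemmas 2.3 and 2.4 every row is assigned, and (b) and (2.3) hold at the end. Thus
$$A_i^tA_i/\beta\preceq A_i^tU_+^{-1}A_i\prec Y_i\prec A_i^tU_-^{-1}A_i\preceq A_i^tA_i/\alpha ,$$
and $\mathrm{scond}(A_i)\le\beta/\alpha\le\kappa$. It remains to choose $q$, $K$ and $h$.

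For (i), take $h=\tau$ and $K=\sqrt{2q/(\alpha d)}$. Then $\varphi\le e^\tau$, so (C3) holds if $q\ge(1+\epsilon)\rho^{-2}(B+2/\alpha)$. This also gives $K\ge1/\alpha$. The rest of (C1), and (C2), hold if
$$T\le q\min\{1/\alpha,\ \tau g/2\}.$$
As $T$ is a constant multiple of $\sqrt q\,\log(2n)$, this is true once $q$ exceeds a constant multiple of $\log^2n$.

For (ii), fix $\epsilon=1$ and take
$$K=C_1(B+\log n/\log\log n),\qquad q=\lceil C_2KB\rceil,\qquad h=\log K .$$
If $C_1\ge1$ then $K\ge e$ and $\varphi\le K$. Hence (C3) and (C2) hold for $C_2$ large enough, independently of $C_1$. Fix such a $C_2$. Since $K\log K\ge(C_1/2)\log n$, both
$$\frac{q}{\alpha K^2}\qquad\text{and}\qquad\frac{T}{K^2}=\frac{4\log(2n)}{\alpha\tau r\,K\log K}$$
are $O(1/C_1)$. Thus (C1) holds for $C_1$ large enough. □

**Remark 1.** All changes of the matrices $X_{i\sigma}$ have rank one. Each row costs $O(qn^2)$ operations and a bounded number of symmetric eigendecompositions of order $n$. Rounding errors are not analyzed here.

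**Remark 2.** In [18] the blocks are limited to $\mu$ rows. This can be enforced during the pass by cutting each block after every $\mu$ accepted rows. At most $m/\mu$ blocks are added.

## 3 Lower bounds.

### 3.1 The cost of a single pass.

As in the lower bound of [2] for edge coloring, we build many copies of a small configuration and keep those that the rule has treated in the same way.

**Theorem 3.1** *Let $\kappa\ge1$ and $n\ge(2q+1)^{34\kappa^2q}$. For every deterministic one-pass rule with $q$ blocks there are at most $n$ unit rows in $\Re^n$ such that*

*(i) they are the union of two orthonormal systems, so that (2.1) holds with $B=2$;*

*(ii) the rule produces a block whose Gram matrix has an eigenvalue less than $1/\kappa$.*

**Proof.** Put
$$\eta=\frac1{4\kappa},\qquad \delta=\frac{\eta^2}{2q},\qquad S=q+\lceil1/\delta\rceil\le34\kappa^2q .$$
We define each new row by its inner products with the previous ones, and we write the Gram matrix as $I+H$. As long as $I+H\succ0$, the row can be realized by extending the Cholesky factor, with one new coordinate. We regard $H$ as a weighted graph and the blocks as colors.

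A *star of color $i$* consists of a center and some later rows, called leaves, all in block $i$. Each leaf is adjacent to the center, and the leaves are mutually orthogonal. The *load* of the star is the sum of the squared inner products between the center and the leaves. A star of load $L$ has a Gram matrix with eigenvalue $1-\sqrt L$. We stop as soon as some load reaches $(1-3\eta)^2$. Since $3\eta<1/\kappa$, (ii) then follows by interlacing.

*Trials.* In a trial we offer at most one active star of each color. The new row has inner product $\sqrt{k_i\delta}$ with the center of the offered star of color $i$, where $\sum k_i\le2q$. It is orthogonal to all other previous rows. Suppose the rule gives it color $i$. If a star of that color was offered, the row becomes one of its leaves. Otherwise the row becomes the center of a new active star of load $0$. All other offered stars become inactive forever.

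At the moment a row is presented, write $H=H_1+M+M^t$. Here $H_1$ contains the edges inside the stars formed so far. The matrix $M$ contains the remaining edges, including those of the new row, with the later endpoint as row index. The stars are disjoint and we have not stopped, so $\|H_1\|\le1-3\eta$. Each column of $M$ has at most one nonzero entry, and each row of $M$ has squared norm at most $2q\delta=\eta^2$. Hence $\|M\|\le\eta$ and $\|H\|\le1-\eta$. Thus every trial can be realized.

By induction, each connected component of the graph contains at most one active star. A new row therefore joins distinct components, and the graph is a forest. A proper two-coloring of this forest gives (i).

*Stages.* Put $N_j=(2q+1)^{S-j}$. After $j$ stages we will have a set $\mathcal C$ of colors. For each $i\in\mathcal C$ we will have an integer $\ell_i\ge0$ and a pool of $N_j$ active stars of color $i$, with loads at least $\ell_i\delta$. Initially $\mathcal C$ is empty.

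Stage $j+1$ starts with $k_i=1$ for all $i\in\mathcal C$. Each trial offers one star from every pool, taken among those not yet offered in this stage. For each color, the trials in which the rule chooses it are grouped into consecutive batches of $N_{j+1}$. When a color $i\in\mathcal C$ completes a batch, $k_i$ is increased by $1$. The stage ends when
$$\sum_{i\in\mathcal C}(k_i-1)=q,$$
or when a color outside $\mathcal C$ completes a batch. In particular, $\sum k_i\le2q$ in every trial.

At most $q$ batches are completed, and each color has at most one incomplete batch. So the stage has at most $2qN_{j+1}$ trials, and at least $N_{j+1}$ stars in each pool are never offered.

The new pools are formed as follows.

- If $i\in\mathcal C$ and $k_i=1$, take $N_{j+1}$ stars that were never offered.
- If $i\in\mathcal C$ and $k_i>1$, take the stars extended in the last completed batch of color $i$, and add $k_i-1$ to $\ell_i$.
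- If a color $i\notin\mathcal C$ completed a batch, add it to $\mathcal C$, with the new stars of that batch and $\ell_i=0$.

Every stage either enlarges $\mathcal C$ or increases $\sum\ell_i$ by $q$. After $S$ stages we would have $\sum\ell_i\ge q/\delta$, and some load would be at least $1$. Hence the construction stops within $S$ stages. It uses at most
$$2q\sum_{j=1}^SN_j<(2q+1)^S\le n$$
rows and coordinates. □

**Remark 3.** The construction succeeds against every sequence of answers. Random choices therefore do not help if the rows may depend on earlier assignments. The theorem does not cover randomized rules applied to a matrix fixed in advance.

### 3.2 The leading coefficient.

**Theorem 3.2** *Fix $\kappa>1$ and $0<\epsilon<1$. Let $n\to\infty$ and $B\to\infty$, with $\log B=o(n)$. For large $n$ there is a matrix satisfying (2.1) such that every partition into blocks with $\mathrm{scond}(A_i)\le\kappa$ has at least $(1-\epsilon)\rho^{-2}B$ blocks.*

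**Proof.** Choose $\gamma\in(\rho^2,1)$ with $\gamma\le\rho^2/(1-\epsilon/2)$. Put $k=\lceil\gamma n\rceil$ and $m=\lfloor(1-\epsilon/3)Bn\rfloor$. Let $W\in\Re^{n\times m}$ have independent $N(0,1/n)$ entries.

With probability tending to $1$, we have $\|W\|\le2+\sqrt{m/n}$ [9], and all columns have norm $1+o(1)$ because $\log m=o(n)$. Normalizing the columns then gives a matrix satisfying (2.1). Since $m/k\ge(1-\epsilon)\rho^{-2}B$ for large $n$, it suffices to show that, with probability tending to $1$, every set of $k$ columns of $W$ has scaled condition number greater than $\kappa$.

Let $V$ consist of $k$ fixed columns, and let $G=V^tV$. The mean spectral distribution of $G$ converges to the Marchenko-Pastur law $\nu$, whose support is $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$ [15]. As $\gamma>\rho^2$, the support has interior points $\lambda'$ and $\lambda''$ with $\lambda''/\lambda'>\kappa$. Take nonnegative Lipschitz functions $f_-$ and $f_+$, compactly supported in $(0,\lambda')$ and $(\lambda'',\infty)$ respectively, with $\int f_\pm\,d\nu=1$.

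Let $f$ be either of them. We use the concentration argument of [11]. The matrix $f(G)$ is a diagonal block of the result of applying the Lipschitz function $x\mapsto f(x^2)$ to
$$\begin{bmatrix}0&V\\V^t&0\end{bmatrix}.$$
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm [4]. So $V\mapsto f(G)$ has a Lipschitz constant $L$ in that norm, independent of $n$.

For $\xi\in\{\pm1\}^k$, the function $\sum_j\xi_j(f(G)_{jj}-1)$ has Lipschitz constant $L\sqrt k$. All diagonal entries of $f(G)$ have the same mean, which tends to $1$. Hence the mean of this function is $o(k)$, uniformly in $\xi$. For fixed $\eta>0$ and large $n$, Gaussian concentration shows that it exceeds $\eta k$ with probability at most $\exp(-\eta^2kn/(8L^2))$.

There are at most $(2m)^k=e^{o(kn)}$ choices of signs and columns. Therefore, with probability tending to $1$, every set of $k$ columns satisfies
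$$\sum_{j=1}^k|f_\pm(G)_{jj}-1|\le\eta k. \tag{3.1}$$

Suppose that one of these sets has $Y\preceq G\preceq\kappa Y$ with $Y$ diagonal. The diagonal entries of $Y$ lie in $[1/(2\kappa),2]$. By (3.1),
$$|\mathrm{tr}(Yf_\pm(G))-\mathrm{tr}\,Y|\le4\kappa\eta\,\mathrm{tr}\,Y.$$
Hence
$$(1-4\kappa\eta)\,\mathrm{tr}\,Y\le\mathrm{tr}(Gf_-(G))\le\lambda'(1+\eta)k,$$
$$\lambda''(1-\eta)k\le\mathrm{tr}(Gf_+(G))\le\kappa(1+4\kappa\eta)\,\mathrm{tr}\,Y .$$
For small $\eta$ this contradicts $\lambda''/\lambda'>\kappa$. □

## 4 Consequences and comparisons.

Let $Q(n,B,\kappa)$ be the least $q$ such that every matrix satisfying (2.1) can be split into $q$ blocks with scaled condition number at most $\kappa$. Let $Q_1(n,B,\kappa)$ be the least $q$ for which a deterministic one-pass rule achieves this. Clearly $Q\le Q_1$.

**Corollary 4.1** *Fix $\kappa>1$ and let $n\to\infty$.*

*(i) If $B/\log^2n\to\infty$ and $\log B=o(n)$, then both $Q$ and $Q_1$ equal $(1+o(1))\rho^{-2}B$.*

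*(ii) If $B\ge2$ is fixed, then $Q=O(1)$ and $Q_1=\Theta(\log n/\log\log n)$.*

**Proof.** (i) follows from Theorems 2.1 (i) and 3.2. In (ii), the bound on $Q$ is proved in [7]. The bounds on $Q_1$ follow from Theorem 2.1 (ii), Theorem 3.1 and Lemma 2.1. □

The next statement is the one-pass form of Anderson's paving problem [1].

**Corollary 4.2** *Fix $0<\epsilon<1$. A real symmetric matrix $H$ of order $n$, with zero diagonal and $\|H\|\le1$, is revealed through its leading principal submatrices. Each index must be assigned to a set when it appears. The least number of sets with which a deterministic rule can keep all the resulting principal submatrices of norm at most $\epsilon$ is $\Theta(\log n/\log\log n)$.*

**Proof.** The matrix $I+H$ is the Gram matrix of unit vectors in $\Re^n$, which can be constructed one at a time and satisfy (2.1) with $B=2$. The upper bound follows from Theorem 2.1 (ii) and Lemma 2.1, with $\kappa=1+\epsilon$. For the lower bound use Theorem 3.1 with $\kappa=1/(1-\epsilon)$, completing $H$ with zeros. □

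The algorithm can also be compared with the best partition of each particular matrix, and for this purpose $B$ need not be known.

**Corollary 4.3** *Fix $\kappa>1$. There is a deterministic one-pass rule, given only $n$ and $\kappa$, that splits any sequence of unit rows into $O_\kappa(q^*+\log^2n)$ blocks with scaled condition number at most $\kappa$. Here $q^*$ is the least number of blocks in any such partition of the same rows.*

**Proof.** Put $B_j=2^j\log^2n$ for $j\ge0$. Let copy $j$ of Algorithm 1 use the bound $B_j$ and $O_\kappa(B_j)$ blocks of its own. Send $a_l$ to the first copy $j$ with $\|[a_1,\ldots,a_l]\|^2\le B_j$. The rows received by that copy satisfy (2.1) with $B_j$. The total number of blocks used is $O_\kappa(\|A\|^2+\log^2n)$. By Lemma 2.1, $\|A\|^2\le\kappa q^*$. □

Two examples show that first-fit rules have no such guarantees. In both, the rows are taken in their natural order and the block size is not limited.

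For the first, let $a_1=e_1$ and $a_l=(\sqrt3\,e_{l-1}+e_l)/2$ for $2\le l\le m$. Then $\|A\|^2<4$, and all Cholesky pivots of $A^tA$ are at least $1/4$. The test of [18] with tolerance $\kappa>4$ puts all rows in one block. However, the solution of $Ax=e_m$ has $x_1^2=3^{m-1}$, so $\mathrm{cond}(A^tA)\ge3^{m-1}$.

For the second, replace the estimate by the exact test $\mathrm{cond}(A_i^tA_i)\le\kappa$. Group the rows into consecutive pairs with inner product $(\kappa-1)/(\kappa+1)$. Let all other inner products equal a sufficiently small positive number, so that $\|A\|^2\le2$. Each pair has condition number exactly $\kappa$, and any third row increases it. First fit thus produces $m/2$ blocks, although the odd rows and the even rows form two acceptable blocks.

**Conclusion:** A sequential splitting can guarantee both the conditioning of the blocks and their number. For fixed $\kappa$ and $\log^2n\ll B\le e^{o(n)}$, it is asymptotically as good in the worst case as any splitting. For fixed $B\ge2$, a deterministic rule loses a factor of order exactly $\log n/\log\log n$. The order of $Q_1$ remains open when $B\to\infty$ with $B=o(\log^2n)$, and so does the best coefficient of $B$ for the unscaled condition number. The constants in Theorem 2.1 are large, and no numerical experiments have been made.
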